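# The Pitchfork Prediction in Symmetric Gaussian Hopfield Networks Has Radius of Validity $n^{-1/6+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the first instability of a Hopfield network, Lyapunov–Schmidt reduction predicts two stable equilibria along the leading eigenvector of the weight matrix. We determine how far this prediction holds for unbiased networks of $n$ nodes with $\tanh$ activation and weights from the Gaussian orthogonal ensemble. Let $\varepsilon$ be the relative excess of the gain over its critical value, and fix $\delta>0$. The following hold with probability tending to one. For all $0<\varepsilon\le n^{-1/6-\delta}$ there are exactly two stable equilibria. They asymptotically have the predicted direction and amplitude, and they attract almost every initial condition. For all $n^{-1/6+\delta}\le\varepsilon\le c_0$, where $c_0$ is an absolute constant, no nonzero equilibrium lies within angle $c_0$ of the predicted direction. Existing bounds of validity cannot pass the second bifurcation of the origin, which occurs at $\varepsilon$ of order $n^{-2/3}$. The same results hold for the Firing Rate model.

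## I. Introduction

The onset of multistability in a large network is usually studied through a scalar equation. Lyapunov–Schmidt reduction produces this equation at a singular equilibrium, and its solutions are read as the memories or decisions available to the network [1]–[3]. This reading is useful only over the range of parameters in which those solutions describe the attractors of the full system.

In this paper we find that range, up to a factor $n^{o(1)}$, for the Hopfield and Firing Rate models
$$\dot x=-x+uA\tanh x,\tag{1}$$
$$\dot y=-y+\tanh(uAy),\tag{2}$$
with gain $u>0$ and with $A$ drawn from the Gaussian orthogonal ensemble (GOE). Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of $A$, let $v$ be a unit eigenvector for $\lambda_1$, and put $\varepsilon=u\lambda_1-1$. The reduction predicts two attractors near $\pm\sqrt{n\varepsilon}\,v$.

Gupta, Banavar and Bizyaeva gave explicit bounds of validity for the reduction [4], specialised them to Hopfield and Firing Rate networks [5], and later added second-order bounds [6]. In [5] they evaluate the bounds on regular graphs and propose random networks as a next case. For (1), all these bounds stop at the scale $n^{-2/3}$ of the spectral gap. We show that the predicted attractors persist, and remain the only ones, up to the scale $n^{-1/6}$. Over this range the origin passes through $n^{3/4+o(1)}$ further bifurcation points. We also show that the prediction fails beyond this scale.

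The exponent has a heuristic explanation. On the predicted branch, the average effect of saturation cancels the excess gain in all slow modes at once. The remainder forces each mode with relative strength $\varepsilon n^{-1/2}$, which reaches the gap when $\varepsilon=n^{-1/6}$. The main difficulty in proving this is to control every equilibrium, including those far from the branch.

Equilibria of Gaussian networks have long been counted by the methods of statistical physics [7], [8]. For the related coherent Ising machine, Yamamura, Mabuchi and Ganguli [9] observe that the minima follow the leading eigenvector just above threshold and leave it at larger gain. The scale $n^{-1/6}$ appears in nonrigorous finite-size arguments for the Sherrington–Kirkpatrick model [10], and as the critical field strength for a random quadratic form on a sphere [11]. Rigorous counts for soft-spin landscapes at exponential accuracy are given in [12]. Our proof belongs to this first-moment tradition, and like [13] it also counts approximate equilibria. It needs a count that is accurate to a polynomial factor, together with a comparison of the Jacobian and $A$ at a precision finer than their eigenvalue spacing.

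Section II fixes notation and recalls the reduction and its known bounds. Section III proves three general random matrix estimates. Section IV contains the main results: validity below the scale $n^{-1/6}$ (Theorem 1) and failure above it (Theorem 2). Section V applies them to long-time behaviour and to the Firing Rate model. Section VI discusses what remains open.

## II. Background

### A. Notation and Preliminaries

Functions and products of vectors act entrywise, and $\langle w\rangle=\frac1n\sum_iw_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_\pm=\max(\pm a,0)$. The angle between the lines spanned by $w$ and $v$ is $\angle(w,v)\in[0,\pi/2]$.

Our theorems become stronger as $\delta$ decreases, so we fix $0<\delta\le1/100$ and put
$$L=n^{\delta/20}.$$
The letters $c,C$ denote positive absolute constants, and $n$ is large depending on $\delta$. A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$, uniformly in the other variables. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

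A $\mathrm{GOE}_N$ matrix is symmetric, with independent centred Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. Its eigenbasis can be taken Haar distributed and independent of its spectrum. Define $\bar\mu_j$ by $\int_{\bar\mu_j}^2\rho=j/N$, where $\rho(t)=\sqrt{4-t^2}/(2\pi)$. Then $2-\bar\mu_j\asymp(j/N)^{2/3}$ and $\int\rho(t)(2-t)^{-1}dt=1$. We use four standard facts.

**(F1)** For $n/2\le N\le n$, the eigenvalues $\mu_1\ge\dots\ge\mu_N$ of $\mathrm{GOE}_N$ satisfy $\max_j|\mu_j-\bar\mu_j|\le Ln^{-2/3}$ w.o.p. [14].

**(F2)** The variable $n^{2/3}(\lambda_1-\lambda_2)$ converges in law to an almost surely positive limit [15].

**(F3)** If $f$ is a concave function of a Gaussian vector and $\Phi$ is the normal distribution function, then $t\mapsto\Phi^{-1}(\mathbb P(f\ge t))$ is concave. This is Ehrhard's inequality [16].

**(F4)** Let $Z$ be standard Gaussian in $\mathbb R^N$ and $c_j\ge0$. With probability at least $1-2e^{-t}$,
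$$\Big|\sum c_j(Z_j^2-1)\Big|\le2\Big(t\sum c_j^2\Big)^{1/2}+2t\max c_j$$
[17]. For $m<N$ and $0<a<1$, the event $\sum_{j\le m}Z_j^2\le a^2\frac mN\|Z\|^2$ has probability at most $(\sqrt e\,a)^m$ [18].

A symmetric matrix of size $N\in[n/2,n]$ is *regular* if $\max_j|\mu_j-\bar\mu_j|\le2Ln^{-2/3}$. Let $\Omega$ be the set of symmetric $n\times n$ matrices such that:

- the bound in (F1) holds, and $\lambda_1-\lambda_2\ge2n^{-2/3}/L$;
- $|n\sum_iv_i^4-3|\le1/L$;
- each of $\{i:1\le\sqrt n|v_i|\le2\}$ and $\{i:\sqrt n|v_i|\ge6\}$ has at least $cn$ elements.

For small $c$ we have $\mathbb P(A\in\Omega)\to1$, since $v$ is uniform on the sphere. A matrix within $1/n$ of $\Omega$ is regular. By interlacing, so is its compression to any hyperplane.

### B. Lyapunov–Schmidt Reduction

The origin of (1) loses stability at $u^\star=1/\lambda_1$, where the Jacobian has kernel $\mathbb Rv$. Eliminating the component of $x$ orthogonal to $v$ gives an equation for $\alpha=v^\top x$:
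$$\varepsilon\alpha-\tfrac13\Big(\sum_iv_i^4\Big)\alpha^3+\text{higher-order terms}=0.$$
This is a supercritical pitchfork [3]. For fixed $A$ and small $\varepsilon>0$, there are exactly two nonzero equilibria near the origin. Since $\sum v_i^4\sim3/n$, the predicted states are $\pm\sqrt{n\varepsilon}\,v$.

### C. Existing Bounds of Validity

The conditions in [4]–[6] ensure that the block of the Jacobian transverse to $v$ is invertible throughout a product of balls about $(0,u^\star)$. This block is singular at $(0,1/\lambda_2)$. Hence every radius in $u$ certified by those conditions is at most $1/\lambda_2-1/\lambda_1$, which is of order $n^{-2/3}$ by (F2). New equilibria branch from the origin at that point, so beyond it we ask whether the pitchfork still describes the stable ones.

## III. General Random Matrix Bounds

The first lemma rests on a known duality for characteristic polynomials (see [19]), which we derive in the form needed.

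**Lemma 1.** *Let $X$ be a centred symmetric Gaussian matrix with $\mathbb EX_{ij}X_{kl}=\sigma^2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Let $D$ be symmetric and $t,\eta$ real, with $D-t\succ0$ and $\sigma^2\operatorname{tr}(D-t)^{-2}\le1-1/n$. Then*
$$\mathbb E|\det(D+X+\mathrm i\eta)|^2\le n^3e^{(t^2+n\eta^2)/\sigma^2}\det(D-t)^2 .$$

*Proof.* By invariance, take $D=\operatorname{diag}(d_i)$. Write the determinant and its conjugate as Berezin integrals over anticommuting variables $(\psi^1_i,\psi^2_i)$ and $(\psi^3_i,\psi^4_i)$. Put $P_{ab}=\sum_i\psi_i^a\psi_i^b$. Averaging over $X$ produces the factor
$$\exp\big(\sigma^2(-\tfrac12P_{12}^2-\tfrac12P_{34}^2-P_{13}P_{24}+P_{14}P_{23})\big).$$
This equals
$$\mathbb E\exp(\mathrm ig_1P_{12}+\mathrm ig_2P_{34}+w_1P_{13}-\bar w_1P_{24}+w_2P_{14}+\bar w_2P_{23}),$$
where $g_1,g_2$ are real and $w_1,w_2$ circular complex Gaussians, independent and of variance $\sigma^2$. The integral now factorises into $4\times4$ Pfaffians, giving
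$$\mathbb E|\det(D+X+\mathrm i\eta)|^2=\mathbb E\prod_i\det(d_i+\mathrm iY),\qquad Y=\begin{pmatrix}g_1+\eta&\|w\|\\ \|w\|&g_2-\eta\end{pmatrix}.$$
Shift the contours $g_j\to g_j+\mathrm it$. This replaces $d_i$ by $d_i-t$ and multiplies the modulus of the density by $e^{t^2/\sigma^2}$. For $d>0$ we have $|\det(d+\mathrm iY)|\le d^2\exp(\operatorname{tr}Y^2/2d^2)$. Finally, $\operatorname{tr}Y^2/\sigma^2$ is noncentral chi-square with six degrees of freedom, and
$$\mathbb E\exp\big((1-\tfrac1n)\operatorname{tr}Y^2/2\sigma^2\big)\le n^3e^{n\eta^2/\sigma^2}.\qquad\blacksquare$$

The next lemma allows a normalised Frobenius norm to take the role that the spectral norm of the inverse Jacobian has in [5].

**Lemma 2.** *Let $T,D$ be symmetric $N\times N$ matrices of trace zero, and let $O$ be Haar orthogonal. For fixed $p$ and large $N$, the probability that $M=OTO^\top D$ has spectral radius at least one is at most $C_pN^2(\|T\|_F\|D\|_F/N)^{2p}$.*

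*Proof.* The Weingarten formula [20] expresses $\mathbb E[(M^p)_{ij}^2]$ as a sum over two pairings of $4p$ points, with coefficients bounded by $C_pN^{-2p}$. One pairing contracts the $2p$ copies of $T$ into traces of powers. The other contracts the $2p$ copies of $D$ into traces of powers and two entries of powers.

We have $|\operatorname{tr}T^l|\le\|T\|_F^l$ for every $l\ge1$, the case $l=1$ being the hypothesis, and likewise for $D$. Hence $\mathbb E\|M^p\|_F^2\le C_pN^2(\|T\|_F\|D\|_F/N)^{2p}$. Markov's inequality completes the proof. ∎

Define the scales
$$\varepsilon_1=n^{-1/6}L^{-17},\qquad\gamma=n^{-2/3}L^{-8}.$$
For a regular matrix $W$, call $z$ *admissible* if $|z-2|\le10Ln^{-2/3}$ and $z$ is at distance at least $\gamma$ from the spectrum of $W$. In this window $z-\mu_j\asymp(j/n)^{2/3}$ for $j>L^2$. Thus every subinterval of length $3L^2\gamma$ contains an admissible point.

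For admissible $z$, the resolvent $R(z)=(z-W)^{-1}$ satisfies
$$\|R(z)\|_F\le\frac{2L}\gamma,\qquad\frac1N\operatorname{tr}R(z)=1+O\Big(\frac{L^2}{n\gamma}\Big).\tag{3}$$
Indeed, each of the first $L^2$ eigenvalues of $R(z)$ has modulus at most $1/\gamma$, and the squares of the others sum to $O(n^{4/3})$. Replacing those others by $(2-\bar\mu_j)^{-1}$, and then their sum by an integral, changes the normalised trace by $O(Ln^{-1/3})$.

**Lemma 3.** *Let $W=O\Lambda O^\top$, with $\Lambda$ fixed and regular and $O$ Haar orthogonal. Let $\tilde B$ be a fixed symmetric matrix with $\|\tilde B-I\|\le\varepsilon_1$, and let $u,s\in[0.4,0.6]$. There is a number $\nu$, depending only on $\tilde B$ and $u$, such that w.o.p.*
$$\lambda_{\min}(\tilde B-uW)=\nu-u\mu_1+O(L^2\gamma).$$
*With $\bar\chi=\frac1N\operatorname{tr}(\tilde B-s)^{-1}$, it satisfies $\nu=s+1/\bar\chi+O(\varepsilon_1^2|\bar\chi-1/u|)$.*

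*Proof.* We use a centring device familiar from free probability [21]. For $m\in[1,3]$, let $\nu_m\in[1-\varepsilon_1,1+\varepsilon_1]$ be the unique number for which
$$D=(\tilde B-\nu_m)\big(I+m(\tilde B-\nu_m)\big)^{-1}$$
has trace zero. The derivative of this trace in $\nu_m$ is $-N(1+o(1))$, and its derivative in $m$ is $-\operatorname{tr}D^2$. Therefore $|\nu_m-\nu_{m'}|\le C\varepsilon_1^2|m-m'|$. Substitution shows that $\nu_{\bar\chi}=s+1/\bar\chi$. Setting $\nu=\nu_{1/u}$ proves the last assertion.

Fix an admissible $z$, and put $G=R(z)/u$, $m=\frac1N\operatorname{tr}G$ and $T=G-m$. By (3), $\nu_m=\nu+o(\gamma)$ and $\|T\|_F\|D\|_F/N\le CL^{-8}$. By Lemma 2, w.o.p. $I+tTD$ is invertible for all $t\in[0,1]$. Hence
$$G^{-1}+tD(I-mtD)^{-1}=G^{-1}(I+tTD)(I-mtD)^{-1}$$
is a path of invertible symmetric matrices. Its endpoints $u(z-W)$ and $\tilde B-uW-(\nu_m-uz)$ therefore have the same inertia.

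Taking $z=\mu_1+\gamma$ gives the lower bound on $\lambda_{\min}$. Taking an admissible $z\in[\mu_1-3L^2\gamma,\mu_1]$ gives the upper bound. ∎

## IV. Main Results: Network Bounds

### A. Counting Equilibria

Let $F(x)=x-uA\tanh x$. For $x\ne0$ define
$$y=\tanh x,\quad\hat y=\frac y{\|y\|},\quad q=\langle y^2\rangle,\quad\kappa=\frac{\langle xy\rangle}q-1,\quad s=\frac{1+\kappa}2,\quad b=\frac{x-2sy}{u\|y\|}.$$
Then $b\perp\hat y$, and the power series of $\operatorname{artanh}$ gives
$$q\le\langle y^4\rangle/q\le3\kappa.\tag{4}$$
Put
$$B=\operatorname{diag}(\cosh^2x_i),\qquad H=B-uA,\qquad J=B^{-1/2}HB^{-1/2}.$$
The Jacobian of (1) is $-HB^{-1}$, which is similar to $-J$. We call an equilibrium *weakly stable* if $J\succeq0$.

The equation $F(x)=0$ says exactly that, in the splitting $\mathbb R\hat y\oplus\hat y^\perp$,
$$A=\begin{pmatrix}2s/u&b^\top\\ b&W\end{pmatrix}.\tag{5}$$
Let $\mathbb P_x$ denote the law of $A$ conditioned on $F(x)=0$. Under this law $W$ is $\sqrt{(n-1)/n}$ times a $\mathrm{GOE}_{n-1}$ matrix.

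If $v^\top\hat y\ne0$, then $v$ is a multiple of $\hat y+\xi$ with $\xi\perp\hat y$, and (5) gives
$$\|\xi\|=\tan\angle(y,v),\qquad(\lambda_1-W)\xi=b,\qquad\varepsilon-\kappa=u\,b^\top\xi.\tag{6}$$
At an equilibrium we also have $H\hat y=(By-x)/\|y\|$. Comparing power series in $y_i$ yields
$$\hat y^\top H\hat y\ge\tfrac23q,\qquad\|H\hat y\|\le\|B-I\|,\qquad u\|b\|\le\|B-I\|.\tag{7}$$

**Lemma 4.** *Let $A\in\Omega$ and $0<\varepsilon\le1/10$, and let $x\neq0$ be an equilibrium.*

*(a) We have $\kappa\le\varepsilon$, $\|b\|^2\le C\varepsilon$ and $\|x-y\|\le C\sqrt\varepsilon\|y\|$.*

*(b) If $x$ is weakly stable, then $q\ge c\varepsilon/n$.*

*(c) If $\tan\angle(y,v)\le c$, then $\|b\|\ge c\varepsilon$ and $q\ge c\varepsilon/n$.*

*(d) If $\varepsilon\le n^{-4}$, then $J\succ0$, $\sin\angle(y,v)\le n^{-3/2}$ and $|\varepsilon/q-1|\le C/L$.*

*Proof.* (a) By (5), $\varepsilon-\kappa=u\hat y^\top(\lambda_1-A)\hat y\ge0$. Since $0\preceq\lambda_1-A\preceq5$, we get $\|b\|^2\le\|(\lambda_1-A)\hat y\|^2\le C\varepsilon$. Also $x-y=\kappa y+u\|y\|b$.

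(b) The inequality $v^\top Hv\ge0$ gives $\max_i\sinh^2x_i\ge\varepsilon$.

(c) Choose the sign of $v$ so that $\|\hat y-v\|\le\|\xi\|$. At most $4n\|\xi\|^2$ coordinates of $\hat y-v$ exceed $1/(2\sqrt n)$ in modulus. Hence there are sets $I_1,I_2$, each of size at least $cn$, on which $\sqrt n|\hat y_i|$ lies in $[1/2,5/2]$ and $[5,\infty)$ respectively.

Let $\phi(t)=\operatorname{artanh}(t)/t-1$. Then $ub_i=(\phi(y_i)-\kappa)\hat y_i$, and $\phi(t')\ge4\phi(t)$ when $|t'|\ge2|t|$. So either $\phi(y_i)\le\kappa/2$ throughout $I_1$, or $\phi(y_i)\ge2\kappa$ throughout $I_2$. In both cases $\|b\|\ge c\kappa$, and (6) gives $\varepsilon\le C\|b\|$. The bound on $q$ follows from (7).

(d) We have $u(\lambda_1-\lambda_2)\ge2/n$, so the identity in (a) bounds the angle. Thus $n\sum\hat y_i^4=3+O(1/L)$. Since $\|y\|^2\le3n^{-3}$, it follows that $\kappa=q(1+O(1/L))$ and $\|B-I\|\le2nq$. By (6) and (7), $\varepsilon-\kappa\le Cqn^{-1/2}$.

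As $H\succeq I-uA$, the second smallest eigenvalue of $H$ is at least $1/n$. If $\lambda_{\min}(H)\le0$, then $H\preceq nH^2$, and (7) gives $q\le Cn^3q^2$. This contradicts $q\le3n^{-4}$. ∎

Now fix deterministic $u$ and $\bar\varepsilon$ with $n^{-1/3}\le\bar\varepsilon\le c$ and $|2u-1|\le2\bar\varepsilon$, where $c$ is small. On
$$\mathcal D=\{x:q\ge n^{-7},\ \kappa\le2\bar\varepsilon\}$$
define
$$\chi_i=\frac1{\cosh^2x_i-s},\qquad\beta=u^2\langle\chi^2\rangle-1,\qquad\tau=|\beta|+\frac1n,\qquad\theta=\langle\chi\rangle-\frac s{u^2},$$
$$\zeta=\|b\|^2+\frac{s^2}{u^2}-1,\qquad\omega=\theta+\frac\zeta{1-s}.$$
On $\mathcal D$ we have $\|x\|\le Cn$, $0<\chi_i\le3$ and $\chi_i=(1-s)^{-1}+O(y_i^2)$. Hence $\tau\le C\bar\varepsilon$ by (4).

Let $h=x-sy$. This is the local field with its Onsager reaction term removed, as in [22]. With $\varphi_{\sigma^2}$ the centred normal density, define a measure on $\mathcal D$ by
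$$\Pi(dx)=\prod_i\varphi_{u^2q}(h_i)\,(1-s\operatorname{sech}^2x_i)\,dx.$$

The following Kac–Rice bound allows degenerate and approximate equilibria. It will let us treat all gains by a union bound.

**Lemma 5.** *Let $\mathcal E$ be a set of pairs $(x,A)$ with $A\in\Omega$, $q\ge n^{-6}$, $\kappa\le\bar\varepsilon$ and $\|F(x)\|\le n^{-100}$. Let $\mathcal E^+$ be its open $n^{-20}$-neighbourhood, and put $p(x)=\mathbb P_x((x,A)\in\mathcal E^+)$. Then*
$$\mathbb P\big(\exists x:(x,A)\in\mathcal E\big)\le n^C\int_{\mathcal D}e^{n\tau\theta+Cn\tau^3}p(x)^{1/2}\,\Pi(dx).\tag{8}$$

*Proof.* *Step 1: reduction to a determinant.* Put $\eta=1/n$ and
$$M=(H+\mathrm i\eta)B^{-1}=I-(uA-\mathrm i\eta)B^{-1}.$$
Then $M^{-1}=I+(uA-\mathrm i\eta)(H+\mathrm i\eta)^{-1}$. When $\|A\|\le3$ we therefore have $\|M\|\le C$ and $\|M^{-1}\|\le Cn$. Moving $(x,A)$ by $n^{-20}$ changes $|\det M|$ by a factor of at most two.

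Suppose $(x_0,A)\in\mathcal E$. Let $r=n^{-50}$ and $r'=(1+1/n)r$, and let $\mathrm{vol}_r$ be the volume of a ball of radius $r$. The matrix $M^*M=B^{-1}(H^2+\eta^2)B^{-1}$ is real and dominates $DF^\top DF$. So the ellipsoid $\|M(x_0)(x-x_0)\|\le r$ has volume $\mathrm{vol}_r/|\det M(x_0)|$ and diameter at most $Cnr$. By Taylor's formula, $\|F\|\le r'$ on it. Consequently
$$\frac1{\mathrm{vol}_{r'}}\int_{\mathcal D}|\det M|\,\mathbf 1\{\|F(x)\|\le r',\ \operatorname{dist}((x,A),\mathcal E)\le n^{-40}\}\,dx\ge c.$$

Take expectations and condition on $F(x)=f$, where $\|f\|\le r'$. The conditional law of $A$ is $\mathbb P_x$ translated by a matrix of norm at most $n^{-40}$. The density of $F(x)$ at $f$ is at most twice its value $d(x)$ at zero. Thus the left side of (8) is at most
$$C\int_{\mathcal D}d(x)\,\mathbb E_x\big[|\det M|\mathbf 1_{\mathcal E^+}\big]dx.$$

*Step 2: the density.* The vector $uAy$ has covariance $u^2q(I+\hat y\hat y^\top)$, and $\|x\|^2-\frac12(x^\top\hat y)^2=\|h\|^2+nqs^2$. Hence
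$$d(x)=2^{-1/2}e^{-ns^2/2u^2}\prod_i\varphi_{u^2q}(h_i).$$

*Step 3: the determinant.* Let $G=(H+\mathrm i\eta)^{-1}$. By (4), $(M\hat y)^\top G\hat y=\hat y^\top B^{-1}\hat y\ge1/2$. On $\mathcal E^+$ this gives $|\hat y^\top G\hat y|\ge\eta\|G\hat y\|^2\ge c/n$. By Cramer's rule,
$$|\det(H+\mathrm i\eta)|\le Cn\,|\det(B_\perp-uW+\mathrm i\eta)|,$$
where $B_\perp$ is the compression of $B$ to $\hat y^\perp$.

Apply Lemma 1 with $\sigma^2=u^2/n$ and $t=s-\tau$. Its hypothesis follows from interlacing and
$$u^2\Big\langle\frac{\chi^2}{(1+\tau\chi)^2}\Big\rangle\le u^2\langle\chi^2-\tau\chi^3\rangle\le(1+\beta)(1-\tau)\le1-\frac1n.$$
Here we used $\langle\chi^3\rangle\ge\langle\chi^2\rangle^{3/2}\ge\langle\chi^2\rangle$. Also $\det(B_\perp-t)\le3\det(B-t)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E_x\big[|\det M|\mathbf 1_{\mathcal E^+}\big]\le n^Cp(x)^{1/2}e^{nt^2/2u^2}\prod_i(1-s\operatorname{sech}^2x_i)(1+\tau\chi_i).$$
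The proof is completed by
$$\frac{t^2-s^2}{2u^2}+\langle\log(1+\tau\chi)\rangle\le\tau\theta-\frac{\tau^2\beta}{2u^2}+9\tau^3\le\tau\theta+C\tau^3.\qquad\blacksquare$$

Let $k=\#\{i:\sinh^2x_i>Lq\}$. Call $x\in\mathcal D$ *typical* if $k=0$ and
$$|\zeta|\le\frac L{\sqrt n},\qquad\tau\le C\bar\varepsilon^2+\frac L{\sqrt n},\qquad|\omega|\le\frac{L\bar\varepsilon}{\sqrt n},\qquad\Big|\frac\kappa q-1\Big|\le\frac1L.$$

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ such that:*

*(a) $\int\exp\big(c_1n(\tau-C_1\bar\varepsilon^2)_+^2\big)d\Pi\le n^C$.*

*(b) $\int e^{nt|\omega|}d\Pi\le n^Ce^{Cnt^2\bar\varepsilon^2}$ for $0\le t\le c$.*

*(c) If $\bar\varepsilon\le n^{-1/6}$, then $\int e^kd\Pi\le n^C$, and the atypical points have negligible $\Pi$-measure.*

*Proof.* Divide the range of $(q,s)$ into at most $n^C$ squares of side $n^{-30}$. On each corresponding part of $\mathcal D$, freeze $(q,s)$ at one value. This changes the density by a factor of at most two. The frozen density is that of a product probability measure, under which $h_i=\sigma Z_i$ with $\sigma^2=u^2q$ and $Z$ standard Gaussian.

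Put $a=1/(1-s)$ and define $f$ by $y_i/\sigma=aZ_i+f(Z_i)$. Then $\chi_i=a+f'(Z_i)$, $f(0)=0$ and $|f'(z)|\le C\min(1,qz^2)$. Before freezing,
$$\langle y^2\rangle=q,\qquad\langle hy\rangle=sq,\qquad\langle h^2\rangle=u^2q(1+\zeta).$$
On the part considered we therefore have, up to errors $O(n^{-2})$,
$$\beta=u^2\big\langle(a+f'(Z))^2-(aZ+f(Z))^2\big\rangle,\qquad\zeta=\langle Z^2-1\rangle,\qquad\omega=\langle f'(Z)-Zf(Z)\rangle.$$
These are averages of independent, uniformly subexponential variables.

By Gaussian integration by parts, the summands of $\beta$ have mean $u^2\mathbb E[f'^2-f^2]=O(q^2)$. Since $\tau\le1$, Bernstein's inequality gives (a).

The summands $X$ of $\omega$ have mean zero and satisfy $\mathbb E[X^2e^{c|X|}]\le Cq^2$. Thus $\mathbb Ee^{\pm tX}\le e^{Ct^2q^2}$, which gives (b).

For (c), note that $|x_i|\le a\sigma|Z_i|$. An index counted by $k$ must therefore have $Z_i^2\ge cL$. This bounds the exponential moment of $k$ and shows that $k=0$ w.o.p. The bounds on $\zeta,\tau,\omega$ follow from the estimates above. Finally, $k=0$ implies $\kappa/q=\frac13\langle Z^4\rangle(1+O(L\bar\varepsilon))$, and $\langle Z^4\rangle=3+O(L^{-2})$ w.o.p. ∎

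### B. Validity Below the Scale $n^{-1/6}$

In this subsection $\bar\varepsilon=n^{-1/6-\delta}=L^{-3}\varepsilon_1$. For $x\in\mathcal D$ we have $k\le2n/L$. Put $\ell=(k+1)/n$.

The empirical variance of $\chi$ is $O(\varepsilon_1^2+\ell)$, so $|u\langle\chi\rangle-1|\le C(\tau+\varepsilon_1^2+\ell)$. Moreover
$$s+\frac1{\langle\chi\rangle}=2u-u^2\theta+\frac{(u\langle\chi\rangle-1)^2}{\langle\chi\rangle}.$$
Hence, whenever Lemma 3 is applied with a gain $u+O(\ell)$ and with $\bar\chi=\langle\chi\rangle+O(\ell)$, it produces
$$\nu=2u-u^2\theta+O(\tau^2+\varepsilon_1^4+\ell).\tag{9}$$

We first show that stability is unlikely when the weight in (8) is large.

**Lemma 7.** *For $x\in\mathcal D$, let $\Delta=(\theta-C\tau^2-Ck/n-CLn^{-2/3})_+$ with $C$ large. Then*
$$\mathbb P_x\big(\lambda_{\min}(J)\ge-n^{-15}\big)\le\exp(-cn^{4/3}L^{-2}\Delta^2).$$

*Proof.* Let $V$ consist of the vectors in $\hat y^\perp$ that vanish at the indices counted by $k$. Its dimension $N$ is at least $n-k-1$. The compression of $H$ to $V$ is $H_V=B_V-u'W'$, where $W'$ is $\mathrm{GOE}_N$ and $u'=u\sqrt{N/n}$. We have $\|B_V-I\|\le\varepsilon_1$, and interlacing shows that (9) applies.

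Put $m_0=\nu-2u'$ and $r=2Ln^{-2/3}$. By Lemma 3 and (F1), $|\lambda_{\min}(H_V)-m_0|<r$ w.o.p. The function $\psi(t)=\Phi^{-1}(\mathbb P_x(\lambda_{\min}(H_V)\ge t))$ is concave by (F3), with $\psi(m_0-r)\ge1$ and $\psi(m_0+r)\le0$. It follows that
$$\mathbb P_x(\lambda_{\min}(H_V)\ge t)\le\exp\big(-(t-m_0-r)_+^2/8r^2\big).$$
The event in the statement implies $\lambda_{\min}(H_V)\ge-2n^{-15}$. Insert this value of $t$ and use (9). ∎

The next lemma is the central step. It shows that one scalar controls both the stability of $x$ and the position of $\hat y$ in the spectrum of $A$.

**Lemma 8.** *Let $x$ be typical. Under $\mathbb P_x$ the following holds w.o.p. If $A$ is within $1/n$ of $\Omega$ and $\lambda_{\min}(J)\ge-n^{-15}$, then*
$$\lambda_{\min}(J)\ge n^{-10},\qquad\tan\angle(y,v)\le L^{-2},\qquad|\varepsilon/q-1|\le C/L.\tag{10}$$

*Proof.* Condition on the spectrum $(\mu_j)$ of $W$. We may assume it is regular, since otherwise the hypothesis fails. Define
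$$\lambda_*=2s/u+\|b\|^2=2+\zeta-(1-s/u)^2.\tag{11}$$
By (7), $\|b\|\le CLq\le\varepsilon_1$. Thus $(1-s/u)^2\le(|\zeta|+\|b\|^2)^2=o(\gamma)$. Since $u/(1-s)=1+O(\bar\varepsilon)$, typicality gives $u\theta=-\zeta+O(L\bar\varepsilon n^{-1/2})$. Therefore
$$\lambda_*=2-u\theta+o(\gamma).\tag{12}$$

*Step 1: the spectrum of $H$.* Let $g$ be the projection of $H\hat y$ onto $\hat y^\perp$. The Schur complement of the entry $\hat y^\top H\hat y$ in $H$ is
$$S=\tilde B-uW,\qquad\tilde B=B_\perp-\frac{gg^\top}{\hat y^\top H\hat y}.$$
The matrix $\tilde B$ depends only on $x$. By (7), $\|\tilde B-I\|\le CL^2q\le\varepsilon_1$, and interlacing gives $\bar\chi=\langle\chi\rangle+O(1/n)$. Lemma 3, (9) and (12) now give, w.o.p.,
$$\lambda_{\min}(S)=u(\lambda_*-\mu_1)+O(L^2\gamma).\tag{13}$$
Again by (7), $H=U^\top\operatorname{diag}(\hat y^\top H\hat y,S)U$ with $\|U^{\pm1}\|\le CL$. The hypothesis on $J$ therefore implies
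$$\lambda_*\ge\mu_1-CL^2\gamma.\tag{14}$$

*Step 2: the spectrum of $A$.* In the eigenbasis of $W$, the direction of $b$ is uniform. Thus w.o.p., for all admissible $z$,
$$\|R(z)b\|^2\le4L^{-15},\qquad b^\top R(z)b=\|b\|^2+o(\gamma).\tag{15}$$
The first bound follows from (3), because w.o.p. every coordinate of $b$ has square at most $L\varepsilon_1^2/n$. For the second, apply (F4) to the positive and negative parts of $R-\frac1N\operatorname{tr}R$. With (3), this gives an error $O(\varepsilon_1^2L^2/(n\gamma))=o(\gamma)$ on a $1/n$-net of the admissible points. The resolvent identity and the first bound extend it to all admissible points.

By (5) and (15), the Schur complement of $z-W$ in $z-A$ equals $z-\lambda_*+o(\gamma)$. So for admissible $z$ with $|z-\lambda_*|\ge\gamma$,
$$\#\{j:\lambda_j>z\}=\#\{j:\mu_j>z\}+\mathbf 1\{\lambda_*>z\}.$$
We use this identity three times.

- At $z=\lambda_1+\gamma$ it shows that $\lambda_*\le\lambda_1+2\gamma$.
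- The point $z=\max(\lambda_*,\mu_1)+\gamma$ is then admissible. Together with (14), it gives $\lambda_1\le\lambda_*+CL^2\gamma$.
- By (14) there is an admissible $z$ with $\mu_1-CL^2\gamma\le z\le\min(\lambda_*,\mu_1)-\gamma$. It gives $\lambda_2\ge\mu_1-CL^2\gamma$.

*Step 3: conclusion.* Both $\lambda_*-\mu_1$ and $\lambda_1-\mu_1$ are at least $\lambda_1-\lambda_2-CL^2\gamma\ge n^{-2/3}/L$. By (13), $\lambda_{\min}(S)\ge1/n$. Hence $\lambda_{\min}(J)\ge cL^{-2}\min(q,1/n)\ge n^{-10}$.

Moreover $\lambda_1$ is admissible, so (6) holds with $\xi=R(\lambda_1)b$, and (15) bounds the angle. Finally, $|\varepsilon-\kappa|\le\|b\|\|\xi\|\le Cq/L$. ∎

**Theorem 1.** *Consider (1) with $A$ drawn from $\mathrm{GOE}_n$, and fix $\delta>0$. With probability tending to one, there is a smooth curve $x(u)$ such that, simultaneously for all gains with $0<\varepsilon\le n^{-1/6-\delta}$:*

*(i) $\pm x(u)$ are exponentially stable equilibria;*

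*(ii) at every other equilibrium in $\mathbb R^n$, the Jacobian has a positive eigenvalue;*

*(iii) $x(u)$ and $\tanh x(u)$ are both within $o(1)\sqrt{n\varepsilon}$ of $\sqrt{n\varepsilon}\,v$, where $o(1)$ is uniform in $u$.*

*Proof.* We claim that, with probability tending to one, every weakly stable equilibrium in this range satisfies
$$J\succ0,\qquad\angle(y,v)\le1/L,\qquad|\varepsilon/q-1|\le L^{-1/2}.\tag{16}$$
The origin is not weakly stable. On $\Omega$, Lemma 4(d) covers $\varepsilon\le n^{-4}$.

On $\Omega$ all the relevant gains satisfy $|2u-1|\le2\bar\varepsilon$. Take a grid of mesh $n^{-102}$ in this interval and fix a grid point $u$. Let $\mathcal E$ consist of the pairs $(x,A)$ with $A\in\Omega$ for which $x$ is a weakly stable equilibrium violating (16), at some gain within $n^{-102}$ of $u$ with $n^{-4}\le\varepsilon\le\bar\varepsilon$. By Lemma 4, this set meets the hypotheses of Lemma 5.

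Passing to $\mathcal E^+$ and to the gain $u$ changes $J$ by $O(n^{-20})$. It changes the angle and $\varepsilon/q$ by $O(1/n)$. Thus on $\mathcal E^+$ the hypotheses on $A$ and $J$ in Lemma 8 hold, while (10) fails. So $p(x)$ is negligible for typical $x$, and $\int p^{1/2}d\Pi$ is negligible by Lemma 6.

By the definition of $\Delta$,
$$n\tau\theta\le n\tau\Delta+Cn\tau^3+C\tau k+CLn^{1/3}\tau,$$
and $n\tau\Delta-cn^{4/3}L^{-2}\Delta^2\le CL^2n^{2/3}\tau^2$. Apply Lemma 7 to one factor $p^{1/4}$. The integrand of (8) is then at most $Ce^Qp^{1/4}$, where
$$Q=C(n\tau^3+L^2n^{2/3}\tau^2+\tau k).$$
We have $\tau\le C\bar\varepsilon$, $n\bar\varepsilon^6\le1$ and $L^2n^{2/3}\bar\varepsilon^4\le1$. Hence
$$Q\le C+o(1)\big[n(\tau-C_1\bar\varepsilon^2)_+^2+k\big],$$
and Lemma 6 gives $\int e^{2Q}d\Pi\le n^C$. By the Cauchy–Schwarz inequality, the right side of (8) is negligible. A union bound over the grid proves the claim.

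Over any compact subinterval of gains, the weakly stable equilibria form a compact set. By (16) and the implicit function theorem, their number is finite and locally constant in $u$, hence constant. As $\varepsilon\downarrow0$, all equilibria tend to the origin by (4) and Lemma 4(a). The local pitchfork theorem and Lemma 4(d) show that the number is two.

By oddness these equilibria form curves $\pm x(u)$, which proves (i) and (ii). Statement (iii) follows from (16), $\|y\|^2=nq$ and Lemma 4(a). The sign is constant by continuity. ∎

### C. Failure Above the Scale $n^{-1/6}$

We now take $n^{-1/6+\delta}\le\bar\varepsilon\le c$ and bound the probability that an equilibrium is aligned with $v$.

**Lemma 9.** *Let $x\in\mathcal D$, and suppose $w=\|b\|^2$ lies in $[c\bar\varepsilon^2,C\bar\varepsilon]$. For small $\alpha_0>0$, let $P$ be the $\mathbb P_x$-probability that $A$ and $W$ are regular and $\tan\angle(y,v)\le\alpha_0$. Then, with constants independent of $\alpha_0$,*
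$$P\le(C\alpha_0)^{nw^3}\qquad\text{and}\qquad P\le C\exp\big(Cnw^3-cn\zeta_-^{3/2}\big).$$

*Proof.* Condition on a regular spectrum of $W$, and put $N=n-1$. In the eigenbasis of $W$ we may write $b=\sqrt w\,Z/\|Z\|$ with $Z$ standard Gaussian. For an integer $m$ with $L^2\le m\le N/100$, put $r=(m/n)^{1/3}$. On the event in question, $0\le\lambda_1-\mu_j\le Cr^2$ for $j\le m$, and (6) gives $b_j=(\lambda_1-\mu_j)\xi_j$.

First take $m=\lceil nw^3\rceil$. This is allowed because $nw^3\ge cn^{6\delta}$ and $w$ is small. Then $\sum_{j\le m}b_j^2/w\le C\alpha_0^2r^4/w\le C\alpha_0^2m/N$. The first bound follows from (F4).

For the second bound, keep $m$ general. For $j>m$ put
$$c_j=(2-\bar\mu_j-4Ln^{-2/3})^{-1}\le C(n/j)^{2/3}.$$
On the event in question,
$$\lambda_1-2s/u=\sum_j(\lambda_1-\mu_j)\xi_j^2\le Cr^2+\sum_{j>m}c_jb_j^2 .$$
Comparison with the integral of $\rho(t)/(2-t)$ gives $\sum_{j>m}c_j\le N(1+Cr)$. Also $(m\sum c_j^2)^{1/2}+m\max c_j\le Cnr$. Apply (F4) with $t=m$ to $\sum c_jZ_j^2$ and to $\|Z\|^2$. Except with probability $4e^{-m}$, we obtain $\sum_{j>m}c_jb_j^2\le w(1+Cr)$. The algebraic identity (11) then gives
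$$-\zeta\le2-\lambda_*\le C_2(r^2+w^2)$$
for an absolute constant $C_2$.

The number $\zeta$ depends only on $x$, and $\zeta\ge-1$. If $\zeta_->2C_2w^2$, choose $m=\lfloor cn\zeta_-^{3/2}\rfloor$ with $c$ small. This $m$ is allowed and makes the last display false, so $P\le4e^{-m}$. If $\zeta_-\le2C_2w^2$, the second bound is trivial. ∎

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Consider (1) with $A$ drawn from $\mathrm{GOE}_n$, and fix $\delta>0$. With probability tending to one, simultaneously for all gains with $n^{-1/6+\delta}\le\varepsilon\le c_0$, every nonzero equilibrium $x$ satisfies*
$$\angle(x,v)>c_0\qquad\text{and}\qquad\angle(\tanh x,v)>c_0.$$

*Proof.* Take a grid of mesh $n^{-102}$ among the gains $u$ for which $\bar\varepsilon:=2(2u-1)$ lies in $[n^{-1/6+\delta},3c_0]$. On $\Omega$ this interval covers the stated range, and $\bar\varepsilon/3\le\varepsilon\le\bar\varepsilon$.

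For a grid point $u$, let $\mathcal E$ consist of the pairs with $A\in\Omega$ for which $x\ne0$ is an equilibrium at a gain within $n^{-102}$ of $u$ and $\tan\angle(y,v)\le\alpha_0/2$. By Lemma 4, Lemma 5 applies, and $p(x)$ vanishes unless $c\bar\varepsilon^2\le w\le C\bar\varepsilon$. In that case $p(x)\le P$.

We have $\theta\le|\omega|+3\zeta_-$ and $3\tau\zeta_--c\zeta_-^{3/2}\le C\tau^3$. Use each bound of Lemma 9 to the power $1/4$. For small $\alpha_0$, the right side of (8) is then at most
$$n^C(C\alpha_0)^{cn\bar\varepsilon^6}\int e^{n\tau|\omega|+Cn\tau^3}d\Pi .$$
Split the integral into at most $n$ shells $t\le\tau<t+1/n$, where $t\le C\bar\varepsilon$. By the Cauchy–Schwarz inequality and Lemma 6, each shell contributes at most
$$n^C\exp\Big(Cnt^3+Cnt^2\bar\varepsilon^2-\tfrac{c_1}2n(t-C_1\bar\varepsilon^2)_+^2\Big).$$
The exponent is $O(n\bar\varepsilon^6)$ for $t\le2C_1\bar\varepsilon^2$. For larger $t$ it is nonpositive, provided $c_0$ is small.

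Now fix $\alpha_0$ so small that the total is at most $n^Ce^{-n\bar\varepsilon^6}$. This is negligible because $n\bar\varepsilon^6\ge n^{6\delta}$. A union bound shows that $\tan\angle(y,v)>\alpha_0/2$ at every nonzero equilibrium. By Lemma 4(a), $\angle(x,y)\le C\sqrt{c_0}$. Decreasing $c_0$ gives both assertions. ∎

## V. Application to Network Dynamics

### A. Hopfield Dynamics

Because Theorem 1 covers every equilibrium, it also determines the long-time behaviour.

**Corollary 1.** *On the event of Theorem 1, for every gain with $0<\varepsilon\le n^{-1/6-\delta}$, Lebesgue-almost every trajectory of (1) converges to $x(u)$ or $-x(u)$.*

*Proof.* Let $E(x)=\sum_i\int_0^{y_i}\operatorname{artanh}t\,dt-\frac u2y^\top Ay$ be Hopfield's energy [1]. Then (1) reads $\dot x=-B\nabla E$, an analytic gradient flow in an analytic metric. Its trajectories are bounded, so each converges to an equilibrium [23].

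Every equilibrium other than $\pm x(u)$ has an unstable eigenvalue. It therefore has a neighbourhood in which all orbits that never leave lie on a centre-stable manifold of positive codimension [24]. Countably many such neighbourhoods cover these equilibria. The preimages of the corresponding manifolds under the integer-time flow maps form a null set. ∎

### B. Firing Rate Dynamics

**Corollary 2.** *The conclusions of Theorems 1 and 2 on the number, stability and location of equilibria, and Corollary 1, hold for (2) with $A$ drawn from $\mathrm{GOE}_n$. The two stable equilibria are $\pm\tanh x(u)$.*

*Proof.* Almost surely $A$ is invertible, and then $x=uAy$ is a linear conjugacy from (2) to (1). At equilibria it reduces to $y=\tanh x$. Both theorems include the required estimates for $\tanh x$. ∎

## VI. Discussion

For unbiased $\tanh$ networks with GOE weights, the pitchfork has two different ranges of validity. As a description of all equilibria, it cannot extend past the scale $n^{-2/3}$. As a description of the attractors, including their number, direction and amplitude, it holds up to $n^{-1/6+o(1)}$, and this exponent is sharp.

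We do not describe the transition inside the window $\varepsilon=n^{-1/6+o(1)}$. Theorem 2 shows that the equilibria leave the predicted direction, but it does not show that additional attractors appear. The proofs also rely on the Gaussian conditional law (5). We expect the same exponent for dense signed graphs with independent centred weights, but proving this would require a different counting argument.
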